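# The Price of Staleness under Optimal Local Compensation Is a Lebesgue Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—When communication overlaps computation, every worker starts its local updates from a stale global model. LOSP corrects this model with a fraction of the worker's own cached update, but it is not known how much staleness such a correction can offset. We answer this question exactly for convex losses with a common minimizer. A rule is called safe if, like Local SGD, it stays bounded for every sample order and all numbers of local updates. We characterize the safe linear rules by one Fourier inequality. If the server applies each aggregate after a delay of $D$ rounds, the best local compensation raises the largest safe server step from $1/(2D+1)$ to exactly $2/(1+\Lambda_D)\sim\pi^2/(2\ln D)$, where $\Lambda_D$ is the Lebesgue constant of Fourier series. If the server may spread an aggregate over $r$ rounds, with $r$ dividing $D$, the optimum is $2/(1+\Lambda_{D/r})$. With stochastic gradients, the optimal rules converge with linear speedup under the learning rate condition $\eta\le1/L$ of sequential SGD. In contrast, varying numbers of local updates can make LOSP diverge on a single strongly convex function with exact gradients, for every compensation coefficient in $[0,1)$.**

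***Index Terms*—Local Compensation, Overlap Synchronization, Local SGD, Staleness, Lebesgue Constant**

## I. Introduction

Synchronization is a major cost of distributed training. Local SGD lowers it by letting each worker take many steps between two exchanges with the server. Overlapping hides the remaining cost, because workers keep computing while their updates are in transit. The model they receive then lacks the most recent updates.

Wang et al. [1] address this staleness with LOSP. A worker subtracts $\gamma$ times its own last update from the received model, and then computes until the next model arrives. Their experiments show a marked gain between $\gamma=0$ and $\gamma=0.1$. They also report that CoCoD-SGD [2], which corresponds to $\gamma=1$, diverges. Their theorem explains neither observation, since its bound increases with $\gamma$. It also requires a learning rate below $1/(LK_{\max})$, where $L$ is the smoothness constant and $K_{\max}$ is the largest number of local updates.

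This leaves a basic question: *how much staleness can a worker offset using its own past updates?* The usual remedy for staleness is to scale each aggregate by a server step $\alpha<1$, which slows optimization by the factor $1/\alpha$. We therefore measure a compensation scheme by the largest $\alpha$ at which it remains as reliable as Local SGD.

The difficulty is that compensation acts on two quantities at once. It repairs the average of the local models, but it also feeds their disagreement back into the next round. We show that these two effects impose two pointwise lower bounds on a single function of unit mass. The best scheme can then be written down explicitly.

Our contributions are the following.

- We give a necessary and sufficient condition for safety and determine the optimal compensation at every delay. It reduces the price of staleness from linear to logarithmic. The single coefficient of LOSP gains only a constant factor.
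- We prove a stochastic convergence bound for every learning rate $\eta\le1/L$, allowing the numbers of local updates to vary across workers and rounds. At one round of delay, it matches the rate of Local SGD up to constants.
- For the rule of LOSP with $0\le\gamma\le1/2$, the range tested in [1], we show that the threshold is exactly $\alpha=(1+2\gamma)/3$. This holds even when all workers use exact gradients of the same function.

Section II reviews earlier work, and Sections III and IV set up the problem and the rules. Section V states the results, Section VI evaluates them numerically, and Section VII concludes. The proofs are in the appendices.

## II. Related Work

Without delay, Local SGD on convex objectives admits a learning rate of order $1/L$ for any number $K$ of local updates. Woodworth et al. [3] give its rate for identical data, and Glasgow et al. [4] give matching lower bounds for the noise terms. Qin et al. [5] treat losses with a common minimizer. They also show that non-convex local losses can force a learning rate of order $1/(LK)$.

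Without compensation, the admissible step decreases linearly with the delay [6], [7]. The value $1/(2D+1)$ already appears as a sufficient bound for delayed nonexpansive iterations in ARock [8]. We use it as the baseline.

Several methods compensate for overlap. CoCoD-SGD [2] and delayed gradient averaging [9] keep a worker's own updates in full until their averages arrive. Eager updates [10] use a scaled version, and that work leaves the convergence theory open. The recent analyses of LOSCAR-SGD [11] and LACCO [12], like that of [1], cover non-convex objectives but use local learning rates of order $1/(LK)$. Overlap-Local-SGD [13] instead blends a stale average into the local model gradually. To our knowledge, no earlier work identifies the best compensation or proves a limit for all linear compensation schemes.

Our tools have classical sources. The safety condition is an instance of the circle criterion of feedback theory [14], whose use in optimization is developed in [15]. The minimality of de la Vallée Poussin kernels is known [16], and we include a short proof of the case we need. One counterexample uses the geometric phase of a cycle of projections [17]. The other uses a cone of the type introduced by Hundal [18], together with the idea that convex gradient flows can follow prescribed self-contracted curves [19].

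## III. Problem Definition and Preliminaries

Table I lists the main notation.

**TABLE I. Main Symbols**

| Symbol | Meaning |
|---|---|
| $P$, $N$ | Numbers of workers and rounds |
| $K_t^i$ | Number of local updates of worker $i$ in round $t$ |
| $\omega_t$ | Global model |
| $y_t^i$, $p_t^i$ | First and last point of a local run |
| $u_t^i$, $\bar u_t$ | Update $y_t^i-p_t^i$ and its average over workers |
| $\eta$, $\alpha$ | Local learning rate and server step |
| $\gamma_k$ | Compensation weight of an update of age $k$ |
| $v_k$ | Fraction of an aggregate of age $k$ not yet applied |
| $B$ | Distance from $\omega_0$ to a minimizer $\omega_\star$ |

In round $t\ge0$, worker $i$ starts at $w_{t,0}^i=y_t^i$ and takes the steps

$$w_{t,k+1}^i=w_{t,k}^i-\eta g_{t,k}^i,\qquad 0\le k<K_t^i, \tag{1}$$

where $g_{t,k}^i$ is a mini-batch gradient. It ends at $p_t^i$ and sends $u_t^i$ to the server. We set $u_t^i=0$ for $t<0$ and write $\operatorname{avg}_i$ for the average over workers. Throughout, $0<\eta\le1/L$.

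We use two standard facts about a convex $L$-smooth function $f$. The map $I-\eta\nabla f$ is nonexpansive, and every minimizer $\omega_\star$ satisfies

$$\|w-\eta\nabla f(w)-\omega_\star\|^2\le\|w-\omega_\star\|^2-2\eta\,[f(w)-f(\omega_\star)]. \tag{2}$$

For a $2\pi$-periodic function $h$, we write $\int h$ for its mean over a period and $h_+=\max(h,0)$. The Dirichlet kernel and the Lebesgue constant are

$$\mathcal D_D(\theta)=\sum_{|k|\le D}e^{\mathrm ik\theta}=\frac{\sin((D+\frac12)\theta)}{\sin(\theta/2)},\qquad \Lambda_D=\int|\mathcal D_D|.$$

It is classical that $\Lambda_D=\frac4{\pi^2}\ln D+O(1)$. We also use Bernstein's inequality $\int|h'|\le n\int|h|$ for trigonometric polynomials of degree $n$ [20].

## IV. The Framework of Weighted Local Compensation

### A. Overlap with Weighted Compensation

A *rule* consists of a server step $\alpha>0$ and two absolutely summable real sequences $(v_k)_{k\ge1}$ and $(\gamma_k)_{k\ge1}$. It sets

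$$\omega_t=\omega_0-\alpha\sum_{k\ge1}(1-v_k)\bar u_{t-k},\qquad y_t^i=\omega_t-\sum_{k\ge1}\gamma_ku_{t-k}^i. \tag{3}$$

**Overlap.** The rule has *delay* $D$ if $v_k=1$ for $k\le D$. It has *spread* $r$ if also $v_k=0$ for $k\ge D+r$. The usual server has spread one, so that $\omega_{t+1}=\omega_t-\alpha\bar u_{t-D}$. Local SGD has $D=0$, $r=1$, $\alpha=1$ and no compensation.

**Local Compensation.** The *one-coefficient rule* has $D=r=1$, $\gamma_1=\gamma$ and no other weights. With $\alpha=1$ it is LOSP, where our $u_{t-1}^i$ is $\eta G_t^i$ in [1]. The general rule lets a worker weight its past updates by age.

**Optimal Weights.** Put $v_0=\gamma_0=1$, extend both sequences evenly, and define

$$V(\theta)=\sum_{k\in\mathbb Z}v_ke^{\mathrm ik\theta},\qquad \Phi(\theta)=\sum_{k\in\mathbb Z}\gamma_ke^{\mathrm ik\theta}.$$

Both functions are real and continuous, with mean one. The usual server has $V=\mathcal D_D$. We will see that the average of the local models needs $\Phi\ge\alpha V$, while their disagreement needs $\Phi\ge0$. The best choice therefore makes $\Phi$ proportional to $V_+$.

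### B. Algorithm Description

Algorithm 1 applies each aggregate in $r$ equal parts and uses this choice of $\Phi$. The weights depend only on $D$ and $r$, and the messages are the same as in LOSP. A version with a finite cache is given in Corollary 2.

> **Algorithm 1: Overlap with Optimal Local Compensation**
>
> **Input:** learning rate $\eta$, delay $D\ge1$, and a divisor $r$ of $D$.
>
> **Initialize:** $v_k=\min\{1,(D+r-k)_+/r\}$, $\ \alpha=1/\int V_+$, $\ \gamma_k=\alpha\int V_+(\theta)\cos k\theta$.
>
> **Worker $i$, round $t$:**
> 1. Set $y_t^i=\omega_t-\sum_{k\ge1}\gamma_ku_{t-k}^i$.
> 2. Run (1) until the next model arrives or $\tau$ steps have been taken.
> 3. Cache $u_t^i$ and send it in the background.
>
> **Server, round $t$:** broadcast $\omega_{t+1}=\omega_t-\frac\alpha r\sum_{k=D}^{D+r-1}\bar u_{t-k}$.

## V. Theoretical Analysis

### A. Assumptions

We consider two settings. The first describes convex models that fit all their samples, with no condition on how the samples are ordered or divided among workers.

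**Assumption 1.** *Each $g_{t,k}^i$ is the gradient at $w_{t,k}^i$ of a convex $L$-smooth loss $f_{t,k}^i$. All these losses have a common minimizer $\omega_\star$. The numbers $K_t^i\ge1$ are arbitrary.*

A rule is **safe** if the points $y_t^i$ stay bounded in every run satisfying Assumption 1, for every $P$ and every dimension.

The second setting is that of [1], with convexity added.

**Assumption 2.**

(1) *The objective $F$ is convex and $L$-smooth, with a minimizer $\omega_\star$.*

(2) *Every step uses an independent sample. Given the past, $g_{t,k}^i$ has mean $\nabla F(w_{t,k}^i)$ and variance at most $\sigma^2$.*

(3) *The numbers $1\le K_t^i\le\tau$ are deterministic, and $\operatorname{avg}_iK_t^i=\bar K$ in every round.*

### B. The Largest Safe Server Step

**Theorem 1.** *A rule is safe if and only if*

$$\Phi(\theta)\ge\alpha V_+(\theta)\quad\text{for all }\theta. \tag{4}$$

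*If (4) holds, every run satisfying Assumption 1 obeys*

$$\sup_t\operatorname{avg}_i\|y_t^i-\omega_\star\|^2\le\frac{B^2}{\alpha},\qquad \operatorname{avg}_i\sum_{t,k}\big[f_{t,k}^i(w_{t,k}^i)-f_{t,k}^i(\omega_\star)\big]\le\frac{B^2}{2\alpha\eta}.$$

*If (4) fails, then for every $\eta\le1/L$ there is a finite least-squares problem in $\mathbb R^4$, visited in cyclic order by two workers, that satisfies Assumption 1 and has $\limsup_t\max_i\|y_t^i\|^{1/t}>1$.*

*Proof:* See Appendix B. ∎

Thus a rule either has finite total excess loss on every instance or diverges exponentially on some instance. Optimizing over the weights answers our question.

**Corollary 2.** *Let $D\ge1$.*

(a) *Every safe rule with delay $D$ has $\alpha<1$.*

(b) *If $r$ divides $D$, the largest server step of a safe rule with delay $D$ and spread $r$ is*

$$\alpha_\star=\frac{2}{1+\Lambda_{D/r}}. \tag{5}$$

*Algorithm 1 attains it. For $r=1$, the optimal weights are unique.*

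(c) *Algorithm 1 remains safe if the weights beyond age $m$ are dropped and $\alpha,\gamma_1,\dots,\gamma_m$ are divided by $1+4(D+r)^2/m$. For $r=1$, a cache of $D$ updates suffices for $\alpha=2/(\pi^2H)$, where $H=\sum_{j=1}^{D+1}1/j$.*

(d) *Let $r=1$. Without compensation, safety means $\alpha\le1/(2D+1)$. With one common weight on the $D$ updates in transit and no other weights, it requires $\alpha<6/(2D+1)$. The one-coefficient rule with $\gamma\ge0$ is safe exactly when*

$$\gamma\le\tfrac12\quad\text{and}\quad\alpha\le\tfrac{1+2\gamma}{3}. \tag{6}$$

*Proof:* See Appendix C. ∎

Local compensation alone therefore removes all but a logarithm of the price of staleness. The logarithm comes from applying each aggregate at once. With $r=D$, the server step $2/(1+\Lambda_1)\approx0.821$ is safe at every delay.

### C. Convergence Rate

Define the memory length of a rule by

$$R=\sum_{j\ge0}b_j,\qquad b_j=\sup_{l\ge j}\max\{|\gamma_l|,\,|\gamma_l-\alpha v_l|\}.$$

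Let $\hat\omega$ be the average of the $P\bar KN$ points at which gradients are evaluated in the first $N$ rounds.

**Theorem 3.** *Under Assumption 2, every safe rule and every $\eta\le1/L$ satisfy*

$$\mathbb EF(\hat\omega)-F(\omega_\star)\le\frac{B^2}{2\alpha\eta\bar KN}+\frac{\alpha\eta\sigma^2}{2P}+RL\eta^2\tau\sigma^2. \tag{7}$$

**Corollary 4.** *Under the conditions of Theorem 3, if $R<\infty$, a suitable $\eta\le1/L$ gives*

$$\mathbb EF(\hat\omega)-F(\omega_\star)\le\frac{LB^2}{2\alpha\bar KN}+\frac{\sigma B}{\sqrt{P\bar KN}}+\frac32\left(\frac{RL\tau\sigma^2B^4}{\alpha^2\bar K^2N^2}\right)^{1/3}. \tag{8}$$

*Algorithm 1 has $R\le3(D+r)$, and a safe one-coefficient rule has $R\le2$.*

*Proof:* See Appendix D for both statements. ∎

The second term of (8) dominates for large $N$ and shows linear speedup in $P$ and $\bar K$. For the one-coefficient rule with $\gamma=1/2$, $\alpha=2/3$ and $\tau=O(\bar K)$, all three terms match those of Local SGD in [3] up to constants. The first term improves with the number of local updates, which is impossible under the restriction $\eta\le1/(LK_{\max})$.

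The factor $1/\alpha$ in (7) is necessary. Appendix D shows that every rule has error at least $(1-o(1))B^2/(32\alpha\eta\bar KN)$ on some quadratic as $N\to\infty$. Hence, at $\eta=1/L$, the best noiseless rate of a safe rule with the usual server is of exact order $LB^2\ln(D+1)/(\bar KN)$.

### D. Divergence Caused by Adaptive Local Updates

The counterexample of Theorem 1 uses an adverse sample order. For LOSP, an adverse schedule of local updates is enough.

**Theorem 5.** *Consider the one-coefficient rule with $0\le\gamma<1$ and $(1+2\gamma)/3<\alpha\le1$. For every $\eta\le1/L$, there are a strongly convex objective, a number of workers, an initial model and a periodic schedule $K_t^i$ that satisfy Assumption 2 with $\sigma=0$, such that $\|\omega_t-\omega_\star\|\ge4^jB/2>0$ after $j$ periods.*

*Proof:* See Appendix E. ∎

Together with Theorem 3, this shows that $(1+2\gamma)/3$ is also the exact threshold under Assumption 2 when $\gamma\le1/2$. The choice $\alpha=1$ of LOSP is above the threshold for every $\gamma<1$. This does not contradict [1], because the schedule has $\eta LK_{\max}\gg1$.

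## VI. Performance Evaluation

Table II evaluates the exact thresholds for the usual server. These are worst-case values computed from Appendix C. We have not run training experiments.

**TABLE II. Largest Safe Server Step for $r=1$**

| Delay $D$ | 1 | 2 | 4 | 16 | 64 |
|---|---|---|---|---|---|
| No compensation | 0.333 | 0.200 | 0.111 | 0.030 | 0.008 |
| Best common weight | 0.667 | 0.556 | 0.404 | 0.149 | 0.042 |
| Optimal weights | 0.821 | 0.757 | 0.694 | 0.587 | 0.505 |

At $D=1$, the coefficient $\gamma=0.2$ recommended in [1] allows $\alpha=7/15$, and the best single coefficient is $\gamma=1/2$. The optimal weights begin with $\gamma_1\approx0.66$, $\gamma_2\approx0.11$ and $\gamma_3\approx-0.06$. With optimal weights, a delay of 64 rounds admits a larger server step than one uncompensated round.

## VII. Conclusion

We have determined how much staleness linear local compensation can offset on convex problems. The optimal weights are the Fourier coefficients of the normalized positive part of the Dirichlet kernel, and the remaining slowdown is $(1+\Lambda_D)/2$.

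The limit for general weights is proved over all sample orders. Under independent sampling, we have proved sharpness only for the one-coefficient rule with $\gamma\le1/2$. Whether the logarithm is necessary in that setting remains open.

## Appendix A: Proof of General Lemmas

For arrays $u,u'$ indexed by workers and by rounds $0,\dots,N-1$, define the symmetric bilinear form

$$Q(u,u')=\sum_{s,t<N}\Big[\gamma_{t-s}\operatorname{avg}_i\langle u_t^i,u_s'^{\,i}\rangle-\alpha v_{t-s}\langle\bar u_t,\bar u'_s\rangle\Big].$$

**Lemma 6.** *Let the $u_t^i$ be arbitrary vectors, define $y_t^i$ by (3), and put $p_t^i=y_t^i-u_t^i$ and $S=\sum_{t<N}\bar u_t$. Then*

$$\sum_{t<N}\operatorname{avg}_i\big(\|y_t^i\|^2-\|p_t^i\|^2\big)=\frac{\|\omega_0\|^2-\|\omega_0-\alpha S\|^2}{\alpha}-Q(u,u). \tag{9}$$

*If (4) holds, then $Q$ is positive semidefinite and*

$$\operatorname{avg}_i\|y_N^i\|^2+\sum_{t<N}\operatorname{avg}_i\big(\|y_t^i\|^2-\|p_t^i\|^2\big)\le\frac{\|\omega_0\|^2}{\alpha}. \tag{10}$$

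*Proof.* Substitute (3) into $\|y\|^2-\|p\|^2=2\langle u,y\rangle-\|u\|^2$. Since $v_0=\gamma_0=1$, the left side of (9) equals

$$2\langle\omega_0,S\rangle-\alpha\sum_{s,t<N}(1-v_{t-s})\langle\bar u_t,\bar u_s\rangle-\sum_{s,t<N}\gamma_{t-s}\operatorname{avg}_i\langle u_t^i,u_s^i\rangle.$$

This is $2\langle\omega_0,S\rangle-\alpha\|S\|^2-Q(u,u)$, which proves (9).

Let $U^i(\theta)=\sum_{t<N}u_t^ie^{\mathrm it\theta}$, with average $\bar U$. Parseval's identity gives

$$Q(u,u)=\int\Big[\Phi\operatorname{avg}_i\|U^i-\bar U\|^2+(\Phi-\alpha V)\|\bar U\|^2\Big],$$

which is nonnegative under (4). Finally, $y_N^i$ does not depend on $u_N$. Choosing $u_N^i=y_N^i$ and applying (9) to $N+1$ rounds gives (10). □

**Lemma 7.** *Identify $\mathbb R^4$ with $\mathbb C^2$. Consider the complex-linear maps that are finite products of gradient steps on $L$-smooth least-squares losses vanishing at $0$. Their eigenvalues are dense in the unit disc.*

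*Proof.* Repeated steps on $\frac L2\operatorname{dist}(x,\mathbb Ce)^2$ converge to the orthogonal projection onto the complex line $\mathbb Ce$. For $s\in[0,1]$, let $e_j=(\sqrt{1-s},\sqrt s\,e^{2\pi\mathrm ij/m})$. Projecting successively onto the lines of $e_1,\dots,e_m=e_0$ multiplies $e_0$ by

$$\big(1-s+se^{-2\pi\mathrm i/m}\big)^m,$$

which tends to $e^{-2\pi\mathrm is}$ as $m\to\infty$. Eigenvalues depend continuously on the matrix, so every point of the unit circle is approximated. Steps on $\frac c2\|x\|^2$, with $0<c\le L$, supply any further factor in $(0,1)$. □

**Lemma 8.** *Let $C_1\supseteq\dots\supseteq C_m$ be closed convex cones in $\mathbb R^d$, with projections $\Pi_k$. Put $T_0=I$ and $T_k=\Pi_k\circ T_{k-1}$. For every $\varepsilon>0$, there are $c_k>0$ with $\sum_kc_k<L$ and integers $1=K_0<\dots<K_m$ such that $F=\frac12\sum_kc_k\operatorname{dist}(\cdot,C_k)^2$ and $G=I-\eta\nabla F$ satisfy*

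$$\|G^{K_k}y-T_ky\|\le\varepsilon\|y\|\qquad\text{for all }y\text{ and }0\le k\le m.$$

*Proof.* We use induction on $m$, starting with $F=0$. Let $F',G'$ work for $m-1$ cones with accuracy $\varepsilon/3$. Choose $c_m>0$ so small that $\sum_kc_k<L$ and $\eta c_mK_{m-1}\le\varepsilon/3$.

The gradient of $\frac12\operatorname{dist}(\cdot,C_k)^2$ is the nonexpansive map $I-\Pi_k$. Hence $G$ and $G'$ are nonexpansive, fix $0$, and differ at $x$ by at most $\eta c_m\|x\|$. Their $K$-th iterates differ at $y$ by at most $K\eta c_m\|y\|$. The claim therefore holds for $k<m$ with accuracy $2\varepsilon/3$.

Let $x=T_{m-1}y$. The segment from $x$ to $\Pi_mx$ lies in all the earlier cones, so $\nabla F'$ vanishes on it. Consequently,

$$G^jx-\Pi_mx=(1-\eta c_m)^j(x-\Pi_mx).$$

Choose $j\ge1$ with $(1-\eta c_m)^j\le\varepsilon/3$ and set $K_m=K_{m-1}+j$. Nonexpansiveness of $G^j$ completes the proof. □

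## Appendix B: Proof of Theorem 1

Translate so that $\omega_\star=0$. By (2), $\|y_t^i\|^2-\|p_t^i\|^2$ is at least $2\eta$ times the total excess loss of that local run. Under (4), inequality (10) then gives both bounds.

Suppose that (4) fails. Define

$$\Gamma(z)=\sum_{k\ge1}\gamma_kz^k,\qquad M(z)=\Gamma(z)+\frac{\alpha z}{1-z}-\alpha\sum_{k\ge1}v_kz^k.$$

These functions are analytic in the unit disc and continuous on its closure away from $1$. At $z=e^{\mathrm i\theta}\ne1$ we have $\operatorname{Re}\frac z{1-z}=-\frac12$, so

$$1+2\operatorname{Re}\Gamma=\Phi,\qquad1+2\operatorname{Re}M=\Phi-\alpha V.$$

One of the right sides is negative on an interval. Hence some $W\in\{\Gamma,M\}$ has $\operatorname{Re}W<-\frac12$ on a nonempty open subset of the disc. On that set, $|1+1/W|<1$.

Since $W(0)=0$, the function $W$ is not constant, and so $1+1/W$ is an open map there. Lemma 7 provides a pass over finitely many losses whose matrix has an eigenvalue $\lambda$, with $0<|\lambda|<1$, such that

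$$1+(1-\lambda)W(z_0)=0\quad\text{for some }0<|z_0|<1.$$

Let $\ell$ be a corresponding left eigenvector, viewed as a linear functional. Choose $\omega_0$ with $\ell(\omega_0)=1$.

If $W=M$, both workers make one pass in every round. Then $\ell(u_t^i)=(1-\lambda)\ell(y_t^i)$. By (3), the formal series $X(z)=\sum_t\ell(\bar u_t)z^t$ satisfies

$$\big[1+(1-\lambda)M(z)\big]X(z)=\frac{1-\lambda}{1-z}.$$

If $W=\Gamma$, the schedule is the same except that worker 2 makes two passes in round $0$. Then $X(z)=\sum_t\ell(u_t^2-u_t^1)z^t$ satisfies

$$\big[1+(1-\lambda)\Gamma(z)\big]X(z)=\lambda-\lambda^2.$$

In both cases the bracket vanishes at $z_0$ and the right side does not. The radius of convergence of $X$ is therefore at most $|z_0|$. Since $\|u_t^i\|\le2\|y_t^i\|$, we obtain $\limsup_t\max_i\|y_t^i\|^{1/t}\ge1/|z_0|>1$. □

## Appendix C: Proof of Corollary 2

Integrating (4) and using $\int\Phi=\int V=1$ gives

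$$\alpha\le\frac1{\int V_+}=\frac2{1+\int|V|}, \tag{11}$$

with equality only if $\Phi=\alpha V_+$.

**Part (a).** Since $v_1=1$, we have $\int V(\theta)(1-\cos\theta)=0$. The continuous function $V$ has mean one, so it must be negative somewhere. Thus $\int|V|>1$.

**Part (b).** Let $q=D/r$ and $s(\theta)=\operatorname{sign}\mathcal D_q(r\theta)$. The Fourier coefficients of $s$ are supported on multiples of $r$. At these frequencies, every $V$ with delay $D$ and spread $r$ has the same coefficients as $\mathcal D_q(r\theta)$. Hence

$$\int|V|\ge\int Vs=\int\mathcal D_q(r\theta)s(\theta)=\Lambda_q.$$

Using $\sum_k(j-|k|)_+e^{\mathrm ik\theta}=\sin^2(j\theta/2)/\sin^2(\theta/2)$, the kernel of Algorithm 1 is

$$V(\theta)=\frac{\sin^2((D+r)\theta/2)-\sin^2(D\theta/2)}{r\sin^2(\theta/2)}=\mathcal D_q(r\theta)\,\frac{\sin^2(r\theta/2)}{r\sin^2(\theta/2)}.$$

It has sign $s$ almost everywhere, so $\int|V|=\Lambda_q$.

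It remains to check that the weights are summable. Let $n=D+r-1$ be the degree of $V$. On a maximal interval $(a,b)$ where $V<0$, the derivative $(V_+)'$ vanishes. Its jumps at the two ends total $V'(b)-V'(a)$, which is at most the variation of $V'$ on that interval. So the total variation of $(V_+)'$ is at most that of $V'$. Two integrations by parts and Bernstein's inequality give

$$|\gamma_k|\le\frac{\alpha\int|V''|}{k^2}\le\frac{\alpha n^2\Lambda_q}{k^2}\le\frac{2n^2}{k^2}. \tag{12}$$

Thus $\Phi=\alpha V_+$ and the rule is safe. For $r=1$, uniqueness follows from the equality case of (11).

**Part (c).** By (12), truncation produces a function $\Phi_m$ within $\varepsilon=4(D+r)^2/m$ of $\Phi$. The function $(\Phi_m+\varepsilon)/(1+\varepsilon)$ has mean one and dominates $\alpha V_+/(1+\varepsilon)$. This proves the first claim.

For the second, take $\gamma_k=H^{-1}\sum_{j=1}^{D+1}(j-|k|)_+/j^2$. For $0<\theta\le\pi$, let $J=\min\{D+1,\lfloor\pi/\theta\rfloor\}$. Then

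$$\Phi(\theta)=\frac1H\sum_{j=1}^{D+1}\frac{\sin^2(j\theta/2)}{j^2\sin^2(\theta/2)}\ge\frac{4J}{\pi^2H},\qquad\mathcal D_D(\theta)\le\min\Big\{2D+1,\frac\pi\theta\Big\}\le2J.$$

So (4) holds with $\alpha=2/(\pi^2H)$.

**Part (d).** A common weight $\gamma$ gives $\Phi=1-\gamma+\gamma\mathcal D_D$. Nonnegativity of $\Phi$ and the value at $\theta=0$ require

$$\gamma\le\frac1{1+|\min\mathcal D_D|},\qquad\alpha\le\frac{1+2D\gamma}{2D+1}.$$

For $\gamma\ge0$ these conditions are also sufficient, because at the largest such $\alpha$,

$$\Phi-\alpha\mathcal D_D=(1-\gamma)\Big(1-\frac{\mathcal D_D}{2D+1}\Big)\ge0.$$

This settles the cases $\gamma=0$ and $D=1$. Evaluating at $\theta=3\pi/(2D+1)$ gives $|\min\mathcal D_D|\ge2(2D+1)/(3\pi)$. Hence $1+2D\gamma\le1+3\pi/2<6$. □

## Appendix D: Proof of Theorem 3 and Corollary 4

Take $\omega_\star=0$ and $\nu=\eta^2\sigma^2\bar K$. Let $\mathcal F_t$ be the history before round $t$. Write

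$$u_t^i=a_t^i+\zeta_t^i,\qquad a_t^i=\eta\sum_k\nabla F(w_{t,k}^i).$$

The noise sums $\zeta_t^i$ have mean zero given $\mathcal F_t$ and are uncorrelated across workers and rounds. They satisfy $\operatorname{avg}_i\mathbb E\|\zeta_t^i\|^2\le\nu$.

Summing (2) over a local run gives

$$2\eta\sum_k\mathbb E[F(w_{t,k}^i)-F(0)]\le\mathbb E\big[\|y_t^i\|^2-\|p_t^i\|^2+\|\zeta_t^i\|^2\big].$$

Since $Q$ is positive semidefinite, $Q(u,u)\ge Q(\zeta,\zeta)+2Q(a,\zeta)$. Moreover,

$$\mathbb EQ(\zeta,\zeta)=\Big(1-\frac\alpha P\Big)\sum_{t<N}\operatorname{avg}_i\mathbb E\|\zeta_t^i\|^2.$$

Combining these facts with (9) and Jensen's inequality yields

$$2\eta\bar KN\,\mathbb E[F(\hat\omega)-F(0)]\le\frac{B^2}\alpha+\frac{\alpha N\nu}P-2\,\mathbb EQ(a,\zeta). \tag{13}$$

**The cross term.** Fix $t$. Noise from later rounds is uncorrelated with $a_t^i$. For $0\le j\le t$, put

$$h_j^i=\gamma_j\zeta_{t-j}^i-\alpha v_j\bar\zeta_{t-j},\qquad\Delta_j^i=\mathbb E[a_t^i\mid\mathcal F_{t-j+1}]-\mathbb E[a_t^i\mid\mathcal F_{t-j}].$$

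The vector $h_j^i$ is $\mathcal F_{t-j+1}$-measurable and has mean zero given $\mathcal F_{t-j}$. The contribution of $a_t$ to $\mathbb EQ(a,\zeta)$ is therefore $\sum_j\operatorname{avg}_i\mathbb E\langle\Delta_j^i,h_j^i\rangle$.

Splitting $\zeta_{t-j}^i$ into its worker average and its deviation gives $\operatorname{avg}_i\mathbb E\|h_j^i\|^2\le b_j^2\nu$. So the contribution has absolute value at most $\sqrt\nu\sum_jb_jc_j$, where $c_j=(\operatorname{avg}_i\mathbb E\|\Delta_j^i\|^2)^{1/2}$.

To bound the $c_j$, consider a second run, marked by tildes, that agrees with the first before round $t-j$ and uses exact gradients from then on. This run is $\mathcal F_{t-j}$-measurable. By nonexpansiveness, each later step increases the expected squared distance between corresponding local iterates by at most $\eta^2\sigma^2$.

The difference of the two runs obeys (3) with initial model $0$. Applying (10) to it gives

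$$\operatorname{avg}_i\mathbb E\|y_t^i-\tilde y_t^i\|^2\le j\nu.$$

Within round $t$,

$$\mathbb E\|w_{t,k}^i-\tilde w_{t,k}^i\|^2\le\mathbb E\|y_t^i-\tilde y_t^i\|^2+\eta^2\sigma^2K_t^i.$$

Orthogonality of martingale differences and smoothness now give

$$\sum_{l\le j}c_l^2=\operatorname{avg}_i\mathbb E\big\|a_t^i-\mathbb E[a_t^i\mid\mathcal F_{t-j}]\big\|^2\le\operatorname{avg}_i\mathbb E\|a_t^i-\tilde a_t^i\|^2\le(\eta\tau L)^2(j+1)\nu.$$

By Cauchy–Schwarz, $\sum_{l\le j}c_l\le(j+1)\eta\tau L\sqrt\nu$. Since $b_j$ is nonincreasing, summation by parts gives $\sum_jb_jc_j\le R\eta\tau L\sqrt\nu$. Thus $|\mathbb EQ(a,\zeta)|\le NR\eta\tau L\nu$, and (13) proves (7).

**The corollary.** Substituting

$$\eta=\min\Big\{\frac1L,\ \frac{B\sqrt P}{\alpha\sigma\sqrt{\bar KN}},\ \Big(\frac{B^2}{\alpha RL\tau\sigma^2\bar KN}\Big)^{1/3}\Big\}$$

into (7) gives (8). The numbers $\gamma_j$ and $\gamma_j-\alpha v_j$ are Fourier coefficients of nonnegative functions with mean at most one, so $b_j\le1$. This gives $R\le2$ for a safe one-coefficient rule. For Algorithm 1, (12) gives $R\le n+1+\sum_{j>n}2n^2/j^2\le3n+1$. □

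**Necessity of the factor $1/\alpha$.** Let $c=\sum_{k\ge0}(|\gamma_k|+\alpha|v_k|)$ and $\mu=1/(4\eta K(\alpha N+c))$, so that $\mu\le L$ for large $N$. Run $K$ exact steps per round on $F(x)=\mu x^2/2$ from $\omega_0=B$.

A local run starting in $[0,2B]$ moves by at most $2B\eta K\mu$. By (3) and induction, all local iterates of the first $N$ rounds lie within $2B\eta K\mu(\alpha N+c)=B/2$ of $B$. Hence $F(\hat\omega)\ge B^2/(32\eta K(\alpha N+c))$.

## Appendix E: Proof of Theorem 5

Suppose first that all workers act alike and that a local run applies a map $T$. The state $(\omega,u)=(\omega_t,u_{t-1})$ then evolves by

$$(\omega,u)\mapsto(\omega-\alpha u,\ y-Ty),\qquad y=\omega-\gamma u. \tag{14}$$

We say that the state $(x,0)$ is *at rest at* $x$. A round with $T=I$ is *idle*, and it always ends at rest. We build an expanding cycle from projections and then realize it by gradient descent.

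**Step 1: Consecutive rotations increase the norm.** In the plane $\mathbb C$, start at rest at $1$. Make $J$ rounds with $Ty=e^{\mathrm i\varphi}y$, followed by an idle round. The run ends at rest at $x_\varphi=1-\alpha\sum_{t<J}u_t$.

For fixed $J$, we have $u_t=-\mathrm i\varphi+O(\varphi^2)$. Since $|p_t|=|y_t|$, identity (9) gives

$$|x_\varphi|^2=1-\alpha Q(u,u)=1+\alpha\varphi^2\big[2(\alpha-\gamma)(J-1)-(1-\alpha)J\big]+O(\varphi^3).$$

The coefficient of $J$ in the bracket is $3\alpha-1-2\gamma>0$. Fix $J$ large and then $\varphi>0$ small, so that $|x_\varphi|>1$.

For $1\le t<J$, we have $y_t=1+\mathrm i\varphi(\alpha(t-1)+\gamma)+O(\varphi^2)$. So for small $\varphi$, the points $y_t$, $e^{\mathrm i\varphi}y_t$ and $x_\varphi$ lie in the open first quadrant. The only exceptions are $y_0$ and, if $\gamma=0$, also $y_1$. These equal $1$ whatever maps are used.

**Step 2: Projections reproduce the gain.** Let $d\ge3$, let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$, and put $e_0=-e_d$. Join these vectors by quarter circles:

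$$c(j\pi/2+\psi)=\cos\psi\,e_j+\sin\psi\,e_{j+1},\qquad0\le\psi\le\pi/2,\quad0\le j<d.$$

Let $\delta=\pi/(2q)$ for a positive integer $q$. For $1\le k\le dq$, let $C_k$ be the closed convex cone generated by $\{c(s):s\ge k\delta\}$, and let $C_{dq+1}=\{0\}$. Define $T_k$ as in Lemma 8. A *word* is a finite sequence of rounds (14) using these maps. Words are Lipschitz and positively homogeneous.

A round with $T_k$ followed by an idle round takes rest at $x$ to rest at $(1-\alpha)x+\alpha T_kx$. This map is nonexpansive. If $x$ lies in all cones before $C_k$, its iterates converge geometrically to $\Pi_kx$ along the segment from $x$. Iterating for the indices $1,\dots,k$ in turn proves the following fact.

> **(T)** For every $k$ and $\varepsilon>0$, there is a word that takes rest at any $x$ to rest within $\varepsilon\|x\|$ of $T_kx$.

Next, for $j\pi/2\le s<k\delta\le(j+1)\pi/2$, we claim that

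$$\Pi_kc(s)=\cos(k\delta-s)\,c(k\delta).$$

Indeed, the residual is a positive multiple of $\sin\psi\,e_j-\cos\psi\,e_{j+1}$, where $\psi=k\delta-j\pi/2$. It is orthogonal to $c(k\delta)$. It has nonpositive inner product with the rest of this quarter circle and with every $e_l$, $l>j$, and hence with all of $C_k$.

It follows that $T_k$ takes such a point $c(s)$ to $c(k\delta)$ times a factor in $[\cos^q\delta,1]$. This factor tends to $1$ as $q\to\infty$.

Now carry out Step 1 in the plane of $e_j,e_{j+1}$, replacing each rotation by the $T_k$ whose angle is nearest to its target. For large $q$, all starting points stay in the quadrant, and the final rest point tends to $x_\varphi$. Applying $T_{(j+1)q}$ to that point gives $\beta e_{j+1}$, where $\beta\to|x_\varphi|$. The number $\beta$ depends on neither $j$ nor $d$. Fix $q$ so that $\beta>1$.

By (T), continuity and homogeneity, words can take rest at $e_0$ to rest arbitrarily close to $\beta^de_d$.

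**Step 3: Closing the cycle.** With $T_{dq+1}=0$, the map (14) is linear, with characteristic polynomial $z^2-(1-\gamma)z+\alpha-\gamma$. Its roots are not real, because

$$4\alpha>\tfrac43(1+2\gamma)\ge(1+\gamma)^2.$$

Starting at rest at $e_d$, the vector $\omega-\alpha u$ therefore equals $-\kappa e_d=\kappa e_0$ at some time, with $\kappa>0$ independent of $d$. An idle round then ends at rest there. Fix $d$ with $\kappa\beta^d\ge8$.

Choose a word, ending with an idle round, that takes $(e_0,0)$ to rest within $\beta^d/4$ of $\beta^de_d$. For some $\rho\in(0,\frac12)$, it takes the whole ball $\mathcal B$ of radius $\rho$ around $(e_0,0)$ to rest within $\beta^d/2$ of $\beta^de_d$.

The map $T_{dq}$ is nonexpansive, fixes $\beta^de_d$, and has the ray of $e_d$ as its range. It therefore sends each of these rest points to $\lambda'e_d$ for some $\lambda'\ge\beta^d/2$. Append a sufficiently accurate word from (T) for $T_{dq}$, and then the sign reversal above. The resulting word $\mathcal W$ takes every state in $\mathcal B$ to within $\rho$ of $\lambda(e_0,0)$, for some $\lambda\ge4$.

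**Step 4: Realization.** Take $F$ and the $K_k$ from Lemma 8, and put $\bar K=K_{dq+1}$. Since the last cone is $\{0\}$, the function $F$ is strongly convex with minimizer $0$. Its gradient is positively homogeneous.

Workers $1,\dots,P-1$ repeat $\mathcal W$, taking $K_k$ exact gradient steps in place of $T_k$. In the same round, worker $P$ takes $P\bar K-(P-1)K_k\ge\bar K$ steps. The schedule is periodic and has mean $\bar K$ in every round, so Assumption 2 holds.

Let $u$ be the common update of the first $P-1$ workers, and let $u'$ be the update of worker $P$. The pair $(\omega,u)$ follows (14) up to errors of at most $\|u'-u\|/P$ in $\omega$ and $\varepsilon\|y\|$ in $u$. Worker $P$ shrinks the norm of its starting point by a factor of at most $\varepsilon$, so

$$\|u'_t\|\le(1+\varepsilon)\big(\|\omega_t\|+\gamma\|u'_{t-1}\|\big).$$

Let $A-1$ bound the norms of all ideal states along $\mathcal W$ that start in $\mathcal B$, and put $A'=4A/(1-\gamma)$. Take $\varepsilon\le1$ with $(1+\varepsilon)\gamma\le(1+\gamma)/2$. Then the bound $\|u'\|\le A'$ persists as long as $\|\omega_t\|\le A$.

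For sufficiently small $\varepsilon$ and $1/P$, induction over the finitely many rounds of $\mathcal W$ keeps the actual pair $(\omega,u)$ within $\rho$ of the ideal pair. One period therefore takes each point of

$$Z=\{(\omega,u,u'):(\omega,u)\in\mathcal B,\ \|u'\|\le A'\}$$

into $\lambda Z$ for some $\lambda\ge4$, since $2\rho\le\lambda\rho$.

Start from $\omega_0=e_0$ with empty caches, so that $B=1$. By homogeneity, $\|\omega_t\|\ge4^j(1-\rho)\ge4^j/2$ after $j$ periods. □
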